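# The Antenna Cost of Short Sub-Blocks in Two-Phase Unsourced Random Access: A Lower Bound for Matrix–Vector Decoders and Asymptotically Matching Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the second phase of the unsourced random access scheme of Jiang and Wang, $K$ users send $L$-bit sub-blocks to an $M$-antenna base station, using a common orthogonal codebook of length $2^L$. We determine how much can be gained by changing this codebook and its approximate message passing (AMP) decoder. We assume a known i.i.d. Rayleigh channel. We allow every decoder that accesses the channel matrix through $o(K/\ln K)$ adaptive matrix–vector products, with unlimited other computation. Let $K\to\infty$ and then $L\to\infty$, with codeword length $T\le 2^L$ and with $2^{-L}T\ln(1+\mathsf{snr})$ fixed. The threshold at which some common codebook has vanishing sub-block error is
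$$\frac MK\sim\frac{L\ln 2}{2^L\,\big[1-(1+\mathsf{snr})^{-T/2^L}\big]}.$$
The lower bound holds for all common codebooks and exceeds the Shannon bound. Explicit layered codebooks attain it under AMP. In this regime the orthogonal codebook is optimal for its length, but it can be shortened to any length at an exactly known price in antennas or power.

**Index Terms**—Unsourced random access, massive MIMO, approximate message passing, codebook design, query lower bound, phase transition.

## I. Introduction

Machine-type communication involves many devices that occasionally send short packets. In unsourced random access (URA), introduced by Polyanskiy [2], the devices share one codebook and the base station (BS) returns a list of messages. With a large antenna array, it is natural to estimate the channels first and to decode the remaining bits coherently [3].

Jiang and Wang [1] observed that the second phase can use very short sub-blocks. Many users then choose the same codeword, and the BS separates them by their channels. They map $L$ bits to one of $2^L$ orthogonal codewords and decode by AMP. Their replica analysis predicts a threshold in $M/K$ below which AMP stalls. This leaves open whether the threshold and the length $2^L$ are due to their choices of codebook and decoder, or to the short sub-blocks themselves.

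The closest earlier results concern particular codes. Fengler, Lancho and Polyanskiy [4] combine orthogonal modulation with AMP and an outer code, and derive antenna scaling laws. For one-hot signals of equal power, the large-alphabet AMP threshold is known from sparse superposition codes [5]–[7]. It agrees with the case $T=2^L$ of our formula. Power allocation across many sections [5], [7] or long matched codes [8] can bring iterative decoding to capacity. To our knowledge, no earlier work determines the best threshold over all common codebooks of a given size.

On the decoder side, Bayes-AMP is known to be optimal among first-order methods with a fixed number of iterations and Lipschitz updates [9], [10]. We use the matrix–vector query model, in which [11] proved lower bounds for principal component analysis.

This paper makes three contributions, all for known i.i.d. Rayleigh channels and $K\to\infty$.

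- We show that a strict obstruction to the AMP state evolution stops every decoder that uses $o(K/\ln K)$ matrix–vector products (Proposition 1). The range is nearly maximal, because $M$ products reveal the whole channel matrix.
- For large $L$, we find such an obstruction in every common codebook operated below the threshold in the abstract (Theorem 1). For each fixed $L$, we also show that the orthogonal codebook needs the fewest antennas for these decoders when power is unlimited (Proposition 2).
- For large $L$ and every $1\le T\le2^L$, we construct codebooks that approach the threshold with $O(2^L)$ products (Theorem 2).

Several tools are borrowed. The Gaussian conditioning is Bolthausen's, as used in [12]. Lemma 1 is a uniform version of the "nothing" half of the all-or-nothing phenomenon [13], [14]. The codebook adapts exponential power allocation [5] and Guess's signature design for decision-feedback receivers [15], with codewords playing the role of users.

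## II. System Model

Put $q=2^L$. A common codebook is a list $\mathbf c_1,\dots,\mathbf c_q\in\mathbb C^T$. User $k$ draws an independent uniform index $J_k$ and sends $\mathbf x_k=\mathbf c_{J_k}$. One sub-block of the second phase gives
$$\mathbf Y=\mathbf S\mathbf X+\boldsymbol\Xi .\tag{1}$$
Here $\mathbf X\in\mathbb C^{K\times T}$ has rows $\mathbf x_k^H$. The entries of $\mathbf S\in\mathbb C^{M\times K}$ are i.i.d. $\mathcal{CN}(0,1/M)$, and those of $\boldsymbol\Xi$ are i.i.d. $\mathcal{CN}(0,1)$. As in the analysis of [1], the first phase supplies $\mathbf S$. We do not analyze that phase.

We let $K\to\infty$ with $M/K\to\alpha>0$ and with the codebook fixed. The error rate is $P_e=K^{-1}\sum_k\Pr(\hat J_k\ne J_k)$. Define
$$\mathsf{snr}=\frac{\sum_j\|\mathbf c_j\|^2}{\alpha qT},\qquad a=\frac{\alpha q}{\ln q},\qquad \omega=\frac Tq\ln(1+\mathsf{snr}).$$
Thus $\mathsf{snr}$ is the total received signal-to-noise ratio (SNR) per antenna and channel use. The parameter $a$ is the normalized number of antennas, and $\omega$ combines length and power. We also set
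$$\kappa(a)=\ln\frac a{a-1}\quad(a>1),\qquad\kappa(a)=\infty\quad(a\le1).$$

An *$N$-query decoder* knows $\mathbf Y$ and the codebook. It may request $N$ products of the form $\mathbf S\mathbf v$ or $\mathbf S^H\mathbf u$. Its queries and its output are arbitrary measurable, possibly randomized, functions of what it has seen. The class contains AMP with any denoiser or memory, gradient methods and Krylov methods. It contains the algorithm of [1] when the weights $|s_{m,k}|^2$ are replaced by their mean $1/M$.

Joint decoding of a fixed number of independent sub-blocks is also covered. A decoder can simulate each additional sub-block with $T$ queries.

## III. Proposed Codebook

### A. A Brief Review of the Orthogonal Codebook

The following description only motivates the design. In AMP, a codeword becomes detectable when its energy exceeds about $\ln q$ times the effective noise variance in its direction. That variance includes the interference from the $K/q$ users who chose the same codeword. More power raises both quantities, so it cannot replace antennas. The orthogonal codebook therefore gains little from a high SNR. We use the spare power to place several codewords in each dimension, to be detected one after another.

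### B. The Layered Codebook

Fix $a>1$ and $\omega_0>\kappa(a)$. Choose $\eta\in(0,1)$ and an integer $t_0$ such that
$$\gamma=\frac{(1+\eta)^2}a<1,\qquad\nu=\frac1{1-\gamma},\qquad\Big(1+\frac2{t_0}\Big)\ln\nu\le\omega_0 .$$
Let $1\le T\le q$, with $q$ large. Take $t=1$ if $T$ divides $q$ or if $q/T\ge t_0$. Otherwise take $t=t_0$. We use $b=\lfloor T/t\rfloor$ disjoint *groups* of $t$ coordinates, each with $m=\lceil q/b\rceil\ge t$ *levels*. For large $q$,
$$\frac{Tm}{tq}\le1+\frac2{t_0},\qquad\text{and}\qquad m\le2t_0^2+1\ \text{ if }t>1.\tag{2}$$

Put $\lambda=\nu^{m/t}\ge\nu$ and $\mathbf A_{m+1}=\mathbf I_t$. For $i=m,\dots,1$ we choose $\mathbf d_i\in\mathbb R^t$ so that
$$\mathbf A_i=\mathbf A_{i+1}+\mathbf d_i\mathbf d_i^H,\qquad\det\mathbf A_i=\nu\det\mathbf A_{i+1}.$$
Inductively, $\mathbf A_{i+1}$ has spectrum $(\lambda,\dots,\lambda,\mu,1,\dots,1)$ with $1\le\mu<\lambda$.

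- If $\mu\nu\le\lambda$, take $\mathbf d_i$ along a $\mu$-eigenvector, with squared length $\mu(\nu-1)$.
- Otherwise put $\mu'=\mu\nu/\lambda\in(1,\mu]$. An eigenvalue $1$ remains, since $\nu\det\mathbf A_{i+1}\le\lambda^t$. Along a $\mu$-eigenvector and a $1$-eigenvector, give $\mathbf d_i$ the squared components
$$\frac{(\lambda-\mu)(\mu-\mu')}{\mu-1}\quad\text{and}\quad\frac{(\lambda-1)(\mu'-1)}{\mu-1}.$$
Evaluating the $2\times2$ characteristic polynomial at $\mu$ and at $1$ shows that $(\mu,1)$ becomes $(\lambda,\mu')$.

The procedure ends with $\mathbf A_1=\lambda\mathbf I_t$. The matrix determinant lemma gives
$$\mathbf d_i^H\mathbf A_i^{-1}\mathbf d_i=\gamma,\qquad\mathbf d_i^H\mathbf A_{i+1}^{-1}\mathbf d_i=\nu\gamma,\qquad\mathbf A_{i+1}\preceq\mathbf A_i\preceq\nu\mathbf A_{i+1}.\tag{3}$$

Each group carries the codewords $\sqrt{\alpha q}\,\mathbf d_i$, $1\le i\le m$, padded with zeros. To obtain exactly $q$ codewords, delete level $1$ from $bm-q<b$ of the groups. Since $\sum_i\|\mathbf d_i\|^2=t(\lambda-1)$, we have $\mathsf{snr}\le\lambda-1$. By (2), $\omega\le\omega_0$.

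For $T=q$ this is the orthogonal codebook. Whenever $T$ divides $q$, it is orthogonal modulation with $q/T$ amplitudes in geometric progression.

## IV. Performance Analysis for Arbitrary Codebooks

### A. An Obstruction for All Query Decoders

Let $\mathbf x=\mathbf c_J$ with $J$ uniform, and consider the single-user channel $\mathbf r=\mathbf x+\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$. Let $\mathcal E(\boldsymbol\Sigma)$ be the error covariance of $\mathbb E[\mathbf x\mid\mathbf r]$, and let $p(\boldsymbol\Sigma)$ be the least error probability for $J$. Put
$$F(\boldsymbol\Sigma)=\mathbf I+\alpha^{-1}\mathcal E(\boldsymbol\Sigma).$$
Both $F$ and $p$ are nondecreasing in the semidefinite order. The equation $\boldsymbol\Sigma=F(\boldsymbol\Sigma)$ extends the fixed point equation of [1] to general codebooks.

**Proposition 1.** *Fix a codebook and $\alpha>0$. If $\mathbf 0\prec\boldsymbol\Sigma_*\prec F(\boldsymbol\Sigma_*)$, then every sequence of $o(K/\ln K)$-query decoders satisfies $\liminf_{K\to\infty}P_e\ge p(\boldsymbol\Sigma_*)$.*

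*Proof:* See Appendix A.

### B. Evaluating the Error Probability

Fano's inequality and $I(\mathbf X;\mathbf Y\mid\mathbf S)\le(1+o(1))MT\ln(1+\mathsf{snr})$ give, for every decoder,
$$\liminf_{K\to\infty}P_e\ge1-a\omega-1/L.\tag{4}$$
Thus the Shannon bound is $\omega\ge1/a$. For query decoders, the next theorem replaces $1/a$ by the larger quantity $\kappa(a)$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $L_0$ with the following property. For all $L\ge L_0$, $T\ge1$ and $\alpha>0$, every common codebook, and every sequence of $o(K/\ln K)$-query decoders for (1),*
$$\liminf_{K\to\infty}P_e\ \ge\ 1-\epsilon-\frac{\omega}{\kappa((1+\epsilon)a)}.$$

*Proof:* See Appendix B.

In particular, for fixed $a<1$ and large $L$, nearly every user is decoded incorrectly, whatever the length and power.

The limit of unlimited power can also be settled for the small values of $L$ used in [1]. Observe a uniformly random standard basis vector of $\mathbb C^q$ in $\mathcal{CN}(\mathbf 0,\mathbf I/s)$ noise. Let $\mathrm{mmse}(s)$ be the total minimum mean square error and $p_0(s)>0$ the least error probability. Define
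$$\alpha_L=\sup_{s>0}\frac{s\,\mathrm{mmse}(s)}{q-1}.$$

**Proposition 2.** *Fix $L\ge1$. If $\alpha<\alpha_L$, there is $c>0$, depending only on $\alpha$ and $L$, such that $\liminf_K P_e\ge c$ for every common codebook and every sequence of $o(K/\ln K)$-query decoders. If $\alpha>\alpha_L$, the orthogonal codebook with enough power and enough AMP iterations has arbitrarily small limiting error.*

*Proof:* See Appendix C.

## V. AMP Decoder for the Proposed Codebook

Set $\boldsymbol\Sigma^{(1)}=\mathbf I+\alpha^{-1}\mathbb E[\mathbf x\mathbf x^H]$ and $\boldsymbol\Sigma^{(i+1)}=F(\boldsymbol\Sigma^{(i)})$. Let $\phi_i$ apply to each row the posterior mean for noise covariance $\boldsymbol\Sigma^{(i)}$. Let $\mathbf O_i$ be its expected Wirtinger Jacobian in that channel. Starting from $\hat{\mathbf X}^1=\mathbf 0$ and $\mathbf V^1=\mathbf Y$, AMP computes
$$\mathbf R^i=\hat{\mathbf X}^i+\mathbf S^H\mathbf V^i,\qquad\hat{\mathbf X}^{i+1}=\phi_i(\mathbf R^i),\qquad\mathbf V^{i+1}=\mathbf Y-\mathbf S\hat{\mathbf X}^{i+1}+\tfrac KM\mathbf V^i\mathbf O_i .$$

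We use the state evolution theorem [12], in its complex matrix form [16]. It applies because the signal rows are bounded and i.i.d. and the $\phi_i$ are smooth and Lipschitz. It states that, for each fixed $i$, the empirical joint law of the rows of $(\mathbf X,\mathbf R^i)$ converges to the law of $(\mathbf x^H,\mathbf r^H)$ with noise covariance $\boldsymbol\Sigma^{(i)}$. For distinct codewords, maximum a posteriori decisions on the rows of $\mathbf R^i$ therefore give $P_e\to p(\boldsymbol\Sigma^{(i)})$.

**Theorem 2.** *Fix $a>1$ and $\omega_0>\kappa(a)$. There are $c,C,L_0>0$ such that the following holds for all $L\ge L_0$ and all $1\le T\le q$, with $\alpha=a\ln q/q$. The layered codebook has $\omega\le\omega_0$, and AMP with at most $Cq$ queries achieves $\lim_{K\to\infty}P_e\le q^{-c}$.*

*Proof:* See Appendix D.

Now fix a budget $\omega>0$ and let $L\to\infty$, with any lengths $T\le q$. Solving $\kappa(a)=\omega$ gives
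$$a^\star=\frac1{1-e^{-\omega}}=\frac1{1-(1+\mathsf{snr})^{-T/q}}.\tag{5}$$
For $a<a^\star$, Theorem 1 keeps the error bounded away from zero. For $a>a^\star$, Theorem 2 makes it vanish. This is the threshold stated in the abstract.

## VI. Numerical Result

The table evaluates (5) at $\mathsf{snr}=20$ dB. The entries are large-$L$ limits, not simulations.

| Length $T$ | $q$ | $q/2$ | $q/4$ | $q/8$ | $q/16$ |
|---|---|---|---|---|---|
| Threshold $a^\star$ | 1.01 | 1.11 | 1.46 | 2.28 | 3.99 |
| Shannon bound $1/\omega$ | 0.22 | 0.43 | 0.87 | 1.73 | 3.47 |

At the length used in [1], no common codebook reduces the factor of about $4.7$ between the two rows. Halving the length, however, doubles the spectral efficiency of the second phase for $10\%$ more antennas at the same received SNR.

At the extreme, every $a>1$ is achievable with $T=1$, while $a<1$ is unachievable at any length. The one-symbol codebook needs an SNR exponential in $q$, which (4) shows to be unavoidable for bounded $a$. It marks the end of the trade-off and is not a practical proposal.

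## VII. Conclusion

For common codebooks and decoders using $o(K/\ln K)$ matrix–vector products, (5) gives the large-$L$ trade-off among antennas, length and power. The orthogonal codebook attains one point of it, and layered codebooks attain the others. The lower bound does not cover decoders that read the whole channel matrix, or codebooks that depend on a user's first-phase message. The best codebook for small $L$ at finite power remains open.

## Appendix

### A. Proof of Proposition 1

We show that the answers to the queries reveal essentially no more than observations of the users in noise $\boldsymbol\Sigma_*$. Constants in this proof may depend on everything except $K$. Take any $\epsilon\in(0,1)$ small enough that
$$(F(\boldsymbol\Sigma_*)-\epsilon\mathbf I)^{-1}+2\epsilon\mathbf I\preceq\boldsymbol\Sigma_*^{-1}.\tag{6}$$
Fix the decoder's random seed. After doubling $N$, we may assume that left queries $\mathbf u$ and right queries $\mathbf v$ alternate. By linearity, we may assume that the queries on each side are orthonormal.

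*1) Law of the answers.* Put $\mathbf G=\sqrt M\,\mathbf S$ and $\bar{\mathbf X}=\mathbf X/\sqrt M$. After $i$ queries, let $\mathbf P_i$ and $\mathbf Q_i$ project onto the orthogonal complements of the left and right queries, respectively. Define
$$\boldsymbol\Gamma_i=\mathbf I+\bar{\mathbf X}^H\mathbf Q_i\bar{\mathbf X},\qquad\mathbf W_i=\mathbf P_i\big(\mathbf Y-\mathbf G(\mathbf I-\mathbf Q_i)\bar{\mathbf X}\big),\qquad\mathbf Z_i=\mathbf W_i\boldsymbol\Gamma_i^{-1}.$$
These are functions of $\mathbf X$ and the *transcript*, which consists of $\mathbf Y$ and the answers so far. We have $\mathbf I\preceq\boldsymbol\Gamma_i\preceq C\mathbf I$. Below we drop the index and mark the next step by a prime.

Given the messages and the transcript, the unrevealed Gaussian block $\mathbf P\mathbf G\mathbf Q$ is constrained only by $\mathbf P\mathbf G\mathbf Q\bar{\mathbf X}+\mathbf P\boldsymbol\Xi=\mathbf W$. Gaussian regression gives the law of the new part of each answer.

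For a left query, put $\mathbf b=\mathbf Z^H\mathbf u/\sqrt M$. The new part is
$$\mathbf Q\mathbf G^H\mathbf u\sim\mathcal{CN}\big(\mathbf Q\mathbf X\mathbf b,\ \mathbf Q-\mathbf Q\bar{\mathbf X}\boldsymbol\Gamma^{-1}\bar{\mathbf X}^H\mathbf Q\big).\tag{7}$$
Then $\boldsymbol\Gamma'=\boldsymbol\Gamma$ and $\mathbf Z'=(\mathbf I-\mathbf u\mathbf u^H)\mathbf Z$.

For a right query, put $\mathbf e=\bar{\mathbf X}^H\mathbf v$ and $\tau=1-\mathbf e^H\boldsymbol\Gamma^{-1}\mathbf e$. The new part is
$$\mathbf y=\mathbf P\mathbf G\mathbf v=\mathbf Z\mathbf e+\sqrt\tau\,\mathbf g,\qquad\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf P).\tag{8}$$
Then $\boldsymbol\Gamma'=\boldsymbol\Gamma-\mathbf e\mathbf e^H$ and $\mathbf W'=\mathbf W-\mathbf y\mathbf e^H$. In particular, $\tau=\det\boldsymbol\Gamma'/\det\boldsymbol\Gamma$ is bounded away from zero. With $\mathbf f=\sqrt\tau\,\boldsymbol\Gamma'^{-1}\mathbf e$, substitution and the Sherman–Morrison formula give
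$$\mathbf Z'=\mathbf Z-\mathbf g\mathbf f^H,\qquad\mathbf f\mathbf f^H=\boldsymbol\Gamma'^{-1}-\boldsymbol\Gamma^{-1}.$$

*2) A nearly conserved quantity.* Set $\mathbf b_l=\mathbf 0$ at right queries, and let
$$\mathbf D_i=M^{-1}\mathbf Z_i^H\mathbf Z_i+\sum_{l\le i}\mathbf b_l\mathbf b_l^H-\boldsymbol\Gamma_i^{-1}.$$
Given $\mathbf X$, the columns of $\mathbf Y^H$ are i.i.d. $\mathcal{CN}(\mathbf 0,\boldsymbol\Gamma_0)$. Hence $\mathbb E\|\mathbf D_0\|_F^2=O(1/M)$. A left query leaves $\mathbf D$ unchanged. A right query adds
$$-M^{-1}(\mathbf Z^H\mathbf g\mathbf f^H+\mathbf f\mathbf g^H\mathbf Z)+(M^{-1}\|\mathbf g\|^2-1)\mathbf f\mathbf f^H,$$
whose conditional mean is negative semidefinite.

While $\mathbf D\preceq\epsilon\mathbf I$, we have $\|\mathbf Z\|_F^2\le2TM$. The centered increment then has conditional second moment $O(\|\mathbf f\|^2/M)$. Also $\sum\|\mathbf f\|^2\le T$, by telescoping. Doob's inequality for the stopped martingale shows that, with probability $1-O(1/M)$,
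$$M^{-1}\mathbf Z_i^H\mathbf Z_i+\sum_{l\le i}\mathbf b_l\mathbf b_l^H\preceq\boldsymbol\Gamma_i^{-1}+\epsilon\mathbf I\qquad\text{for all }i.\tag{9}$$
Call a run *regular* if (9) holds and if $\mathbf Y$ and all answers have norm at most $K$. A run is regular with probability $1-o(1)$.

*3) A surrogate experiment.* The *hint* of the first $i$ steps lists:

- the matrix $\boldsymbol\Gamma_0$, which takes at most $(K+1)^q$ values;
- the vector $\mathbf b$ at each left query;
- the triple $(\mathbf e,\mathbf h,\tau)$, where $\mathbf h=\boldsymbol\Gamma^{-1}\mathbf e$, at each right query.

The last two items are rounded to a grid of mesh $K^{-10}$, and hats denote rounded values. All these quantities are bounded on regular runs, so there are $K^{O(N+1)}$ possible hints.

For each fixed hint, define a surrogate law. The messages are uniform, and $\mathbf Y$ is drawn independently of them with the listed covariance $\boldsymbol\Gamma_0$. The decoder chooses its queries as before. The new parts of the answers are drawn from
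$$\mathcal{CN}(\mathbf Q\mathbf X\hat{\mathbf b},\mathbf Q)\qquad\text{and}\qquad\mathcal{CN}\Big(\mathbf P\big(\mathbf Y-\sum_l\mathbf y_l\hat{\mathbf e}_l^H\big)\hat{\mathbf h},\ \hat\tau\mathbf P\Big),$$
where the sum runs over the earlier right queries.

Without rounding, the second law is exactly (8). On the range of $\mathbf Q$, the covariance in (7) is at most the identity and has determinant $1/\det\boldsymbol\Gamma$. The density (7) is therefore at most $\det\boldsymbol\Gamma$ times that of $\mathcal{CN}(\mathbf Q\mathbf X\mathbf b,\mathbf Q)$. On regular runs, rounding changes each log-density by $o(1)$. Thus every event $\mathcal B$ determined by the messages and the first $i$ steps satisfies
$$\Pr(\mathcal B,\ \text{regular},\ \text{the given hint occurs})\le C^N\,\mathrm{Pr}_{\rm sur}(\mathcal B).\tag{10}$$

*4) Safe hints.* Call a hint *safe* if $\hat{\mathbf B}=[\hat{\mathbf b}_1,\dots,\hat{\mathbf b}_i]$ satisfies $\hat{\mathbf B}\hat{\mathbf B}^H\preceq\boldsymbol\Sigma_*^{-1}$. Equivalently, $\hat{\mathbf B}^H\boldsymbol\Sigma_*\hat{\mathbf B}\preceq\mathbf I$.

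The surrogate transcript depends on the messages only through the vectors $\hat{\mathbf B}^H\mathbf x_k+\mathcal{CN}(\mathbf 0,\mathbf I)$. For a safe hint, these can be generated from $\mathbf r_k=\mathbf x_k+\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_*)$ by applying $\hat{\mathbf B}^H$ and adding noise. Given all the $\mathbf r_k$ and the transcript, the messages are then independent and have their single-user posterior laws.

We claim that each of the following events has surrogate probability at most $e^{-cK}$:

- (a) $\boldsymbol\Gamma_i\not\succeq F(\boldsymbol\Sigma_*)-\epsilon\mathbf I$;
- (b) $i=N$, and the fraction of wrongly decoded users is below $p(\boldsymbol\Sigma_*)-\epsilon$.

For (a), write $\mathbf X=\tilde{\mathbf X}+\mathbf E$, where $\tilde{\mathbf X}$ is the posterior mean given the $\mathbf r_k$. Then
$$\mathbf X^H\mathbf Q\mathbf X\succeq\mathbf E^H\mathbf E-\mathbf E^H(\mathbf I-\mathbf Q)\mathbf E+\tilde{\mathbf X}^H\mathbf Q\mathbf E+\mathbf E^H\mathbf Q\tilde{\mathbf X}.$$
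The rows of $\mathbf E$ are bounded and i.i.d., so $\mathbf E^H\mathbf E/K$ concentrates exponentially at $\mathcal E(\boldsymbol\Sigma_*)$. Given the $\mathbf r_k$ and the transcript, these rows are independent and centered, while $\mathbf Q$ is fixed.

Fix $\delta>0$. Since $\|\mathbf Q\tilde{\mathbf X}\|_F^2=O(K)$, Hoeffding's inequality bounds the cross terms by $\delta K$, except with probability $e^{-cK}$. The range of $\mathbf I-\mathbf Q$ has dimension at most $N$. Hoeffding's inequality on a net of its unit sphere bounds $\|(\mathbf I-\mathbf Q)\mathbf E\|^2$ by $\delta K$, except with probability $e^{CN-cK}$. Taking $\delta$ small proves (a).

For (b), the indicators of correct decisions are conditionally independent, with means at most $\max_j\Pr(J_k=j\mid\mathbf r_k)$. These maxima are i.i.d. with mean $1-p(\boldsymbol\Sigma_*)$. Two applications of Hoeffding's inequality prove the claim.

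*5) Induction.* Sum (10) over all $i$ and all safe hints. The total is $K^{O(N+1)}e^{-cK}=o(1)$. So, with probability $1-o(1)$, the true run is regular and neither (a) nor (b) occurs at any step whose hint is safe.

The initial hint is safe, and right queries preserve safety. Suppose that step $i$ is safe and step $i+1$ is a left query. Then $\boldsymbol\Gamma_{i+1}=\boldsymbol\Gamma_i\succeq F(\boldsymbol\Sigma_*)-\epsilon\mathbf I$. Rounding changes $\sum_l\mathbf b_l\mathbf b_l^H$ by $o(1)$, so (9) and (6) show that step $i+1$ is safe. Hence step $N$ is safe and (b) does not occur. Letting $\epsilon\to0$ finishes the proof. ∎

### B. Proof of Theorem 1

**Lemma 1.** *Fix $\eta\in(0,1)$ and $A<\infty$. The following holds for all sufficiently large $q$, in any dimension. Let $n\ge\eta q$, and suppose that*
$$\|\mathbf u_j\|^2\le(1-\eta)\ln q\quad(1\le j\le n),\qquad\sum_j\mathbf u_j\mathbf u_j^H\preceq(A\ln q)\,\mathbf I .$$
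*Let $J$ be uniform on $\{1,\dots,n\}$ and let $\mathbf r=\mathbf u_J+\mathcal{CN}(\mathbf 0,\mathbf I)$. Then every estimate of $J$ errs with probability at least $1-\eta$. Moreover, every complex function $f$ satisfies*
$$\mathbb E\big|f(J)-\mathbb E[f(J)\mid\mathbf r]\big|^2\ge(1-\eta)\operatorname{Var}f(J).$$

*Proof:* Let $\mathbb E_0$ refer to $\mathbf r\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. The likelihood ratio of index $j$ is $\ell_j=\exp(2\operatorname{Re}\mathbf u_j^H\mathbf r-\|\mathbf u_j\|^2)$. Put
$$\Lambda=q^{1-\eta/2},\qquad\tilde\ell_j=\min(\ell_j,\Lambda),\qquad\delta=q^{-\eta^2/16},\qquad v=\frac{2A\Lambda\ln q}n .$$
Given $J=j$, the variable $\ln\ell_j$ is normal with mean $\|\mathbf u_j\|^2$ and variance $2\|\mathbf u_j\|^2$. Hence
$$0\le1-\mathbb E_0\tilde\ell_j\le\Pr(\ell_j>\Lambda\mid J=j)\le\delta .$$
The best success probability is $n^{-1}\mathbb E_0\max_j\ell_j\le\Lambda/n+\delta$. This proves the first claim.

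For the second claim, we may take $f$ real, with mean zero and variance one. Put $H_s=n^{-1}\sum_jf(j)^s\tilde\ell_j$ for $s=0,1,2$. For any estimator $g$,
$$\mathbb E(f(J)-g)^2\ge\mathbb E_0\,\frac1n\sum_j\tilde\ell_j(f(j)-g)^2\ge\mathbb E_0\Big[H_2-\frac{H_1^2}{H_0}\Big].\tag{11}$$
Take gradients in the standard real Gaussian coordinates of $\sqrt2\,\mathbf r$. The matrix hypothesis and $\tilde\ell_j^2\le\Lambda\tilde\ell_j$ give, almost everywhere,
$$\|\nabla H_1\|^2\le vH_2,\qquad\|\nabla H_0\|^2\le vH_0 .$$
We have $|\mathbb E_0H_1|\le\delta$ and $1-\delta\le\mathbb E_0H_2\le1$. The Gaussian Poincaré inequality therefore gives $\mathbb E_0H_1^2\le\delta^2+v$.

The function $\sqrt{H_0}$ is $(\sqrt v/2)$-Lipschitz. So $(\mathbb E_0\sqrt{H_0})^2\ge1-\delta-v/4\ge9/16$ for large $q$. Gaussian concentration yields $\Pr_0(H_0<1/4)\le e^{-1/(8v)}$. Finally, $H_1^2/H_0\le H_2\le\Lambda$ always. Thus (11) is at least
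$$1-\delta-4(\delta^2+v)-\Lambda e^{-1/(8v)},$$
which tends to $1$ because $v=O(q^{-\eta/2}\ln q)$. ∎

We now prove the theorem. If $a>1/\epsilon$, then $1/\kappa((1+\epsilon)a)\ge(1+\epsilon)a-1\ge a$, and (4) suffices for $L\ge1/\epsilon$. So assume $a\le1/\epsilon$. Choose $\eta\in(0,\epsilon]$ with $\theta=(1-\eta)^2\ge1/(1+\epsilon)$.

For a nonempty index set $U$, let $\bar{\mathbf c}_U$ be the mean of its codewords, and put
$$\mathbf B_U=\frac1{\alpha q}\sum_{j\in U}(\mathbf c_j-\bar{\mathbf c}_U)(\mathbf c_j-\bar{\mathbf c}_U)^H.$$
Start with $U=\{1,\dots,q\}$. As long as some $j\in U$ satisfies
$$(\mathbf c_j-\bar{\mathbf c}_U)^H(\mathbf I+\mathbf B_U)^{-1}(\mathbf c_j-\bar{\mathbf c}_U)>\theta\ln q,$$
remove one such $j$ and recompute $\bar{\mathbf c}_U$ and $\mathbf B_U$.

Deleting the rank-one term of $j$ multiplies $\det(\mathbf I+\mathbf B_U)$ by less than $1-\theta/a$. In particular, no removal is possible if $a\le\theta$. Recentering can only decrease $\mathbf B_U$ further. The determinant is always at least $1$. Initially it is at most $(1+\mathsf{snr})^T=e^{q\omega}$, by the arithmetic–geometric mean inequality. The final set therefore satisfies
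$$\frac{|U|}q\ge1-\frac\omega{\kappa(a/\theta)}\ge1-\frac\omega{\kappa((1+\epsilon)a)}.\tag{12}$$
If $|U|<\eta q$, the claimed bound is negative and there is nothing to prove.

Otherwise set $\boldsymbol\Sigma_*=(1-\eta)(\mathbf I+\mathbf B_U)$. The vectors $\mathbf u_j=\boldsymbol\Sigma_*^{-1/2}(\mathbf c_j-\bar{\mathbf c}_U)$, $j\in U$, satisfy Lemma 1 with $A=1/(\epsilon(1-\eta))$. Revealing whether $J\in U$ can only help an estimator. Applying the lemma to every linear function of $\mathbf c_J$ gives
$$\mathcal E(\boldsymbol\Sigma_*)\succeq(1-\eta)\alpha\mathbf B_U,\qquad p(\boldsymbol\Sigma_*)\ge(1-\eta)|U|/q .$$
Hence $F(\boldsymbol\Sigma_*)\succeq\boldsymbol\Sigma_*+\eta\mathbf I$. Proposition 1 and (12) complete the proof. ∎

### C. Proof of Proposition 2

Let $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^H/q$ and $d(s)=\mathrm{mmse}(s)/(q-1)$. By symmetry, the error covariance in the standard basis channel is $d(s)\boldsymbol\Pi$.

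If $\alpha<\alpha_L$, choose $s$ with $s\,d(s)>\alpha$. For any codebook $\mathbf C=[\mathbf c_1,\dots,\mathbf c_q]$, put $\boldsymbol\Sigma_*=s^{-1}\mathbf C\boldsymbol\Pi\mathbf C^H+\mathbf I/2$. Let $\mathbf y$ be the output of the standard basis channel. Then $\mathbf C(\boldsymbol\Pi\mathbf y+\mathbf 1/q)+\mathcal{CN}(\mathbf 0,\mathbf I/2)$ is an observation of $\mathbf c_J$ in noise $\boldsymbol\Sigma_*$. Consequently
$$p(\boldsymbol\Sigma_*)\ge p_0(s),\qquad F(\boldsymbol\Sigma_*)\succeq\mathbf I+\alpha^{-1}d(s)\,\mathbf C\boldsymbol\Pi\mathbf C^H\succ\boldsymbol\Sigma_* .$$
Proposition 1 gives the first claim with $c=p_0(s)$.

If $\alpha>\alpha_L$, take $\mathbf C=\sqrt P\,\mathbf I$. Each $\boldsymbol\Sigma^{(i)}$ is a combination of $\boldsymbol\Pi$ and $\mathbf I-\boldsymbol\Pi$, and only the coefficient $\tau_i$ of $\boldsymbol\Pi$ affects the posterior. We have
$$\tau_{i+1}=1+\alpha^{-1}P\,d(P/\tau_i)\le1+(\alpha_L/\alpha)\tau_i .$$
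So $\limsup_i\tau_i\le(1-\alpha_L/\alpha)^{-1}$ for every $P$. The error $p_0(P/\tau_i)$ is arbitrarily small when $P$, and then $i$, is large. ∎

### D. Proof of Theorem 2

Constants and $o(1)$ terms now refer to $q\to\infty$. They depend only on $a$ and $\omega_0$. Let $\boldsymbol\Sigma_i$ be block diagonal, equal to $\mathbf A_i$ on each group and to the identity on unused coordinates. Then $\boldsymbol\Sigma^{(1)}\preceq\boldsymbol\Sigma_1$. We show that
$$F((1+\eta)\boldsymbol\Sigma_i)\preceq(1+\eta)\boldsymbol\Sigma_{i+1}\quad(i<m),\qquad p((1+\eta)\boldsymbol\Sigma_m)\le q^{-c}.\tag{13}$$
By monotonicity, $m$ iterations then suffice. By (2), they use at most $2Tm\le Cq$ queries.

*1) Geometry.* Fix $i\le m$ and whiten the channel. Thus $\mathbf u_j=((1+\eta)\boldsymbol\Sigma_i)^{-1/2}\mathbf c_j$ and $\mathbf r=\mathbf u_J+\mathcal{CN}(\mathbf 0,\mathbf I)$. Let $R$ be the set of codewords of level at most $i$, and put $\rho^2=(1+\eta)\ln q$. By (3), $\|\mathbf u_j\|\ge\rho$ for $j\in R$. There are constants $\beta>0$ and $C$ with the following properties.

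- (P1) If $j\in R$ and $k\ne j$ is in the same group, then $\|\mathbf u_j-\mathbf u_k\|\ge\beta\max(\|\mathbf u_j\|,\|\mathbf u_k\|)$.
- (P2) Each group has at most $C$ codewords with $\|\mathbf u_k\|$ in any given interval $[s,2s]$.

For $t=1$, both hold because the amplitudes form a geometric progression with ratio $\sqrt\nu$.

For $t>1$, the number $m$ is bounded, which gives (P2). By (3), all norms are at most $\nu^{m/2}\rho$. For levels $l<l'$, (3) and the triangle inequality show that $\mathbf d_l-\mathbf d_{l'}$ has norm at least $\sqrt\gamma(\sqrt\nu-1)$ in the metric $\mathbf A_{l+1}^{-1}$. If $l\le i$, then $\mathbf A_i\preceq\nu\mathbf A_{l+1}$. The whitened distance is therefore at least $(1-\nu^{-1/2})\rho$, which gives (P1).

*2) A threshold estimator.* Choose $0<\zeta\le\min(\beta/2,1/4)$ with $(1-2\zeta)^2>1/(1+\eta)$. Say that $j\in R$ *passes* if the projection of $\mathbf r$ onto its group lies within $\zeta\|\mathbf u_j\|$ of $\mathbf u_j$. Let $\hat{\mathbf u}$ be a passing codeword of largest norm, or zero if none passes.

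In the fixed dimension $t$, the noise has norm at least $s$ with probability $e^{-(1-o(1))s^2}$ as $s\to\infty$. So a transmitted $j\in R$ fails to pass with probability at most $e^{-c\|\mathbf u_j\|^2}$. For $k\ne j$ there are two cases.

- If $k$ is in another group, or if $\|\mathbf u_k\|\le\zeta\|\mathbf u_j\|$, then passing requires noise of norm at least $(1-2\zeta)\|\mathbf u_j\|$. Since $\|\mathbf u_j\|\ge\rho$,
$$\Pr(j\text{ passes}\mid J=k)\le q^{-1}e^{-c\|\mathbf u_j\|^2}.$$
- Otherwise, (P1) gives
$$\Pr(j\text{ passes}\mid J=k)\le e^{-c\max(\|\mathbf u_j\|,\|\mathbf u_k\|)^2}.$$

A transmitted $j\in R$ is missed only if it fails to pass, or if another codeword of at least its norm passes. We sum the first bound over at most $q$ indices, and the second over dyadic ranges of the norm using (P2). For every $j\in R$ this gives
$$\Pr(\hat{\mathbf u}\ne\mathbf u_j\mid J=j)+\sum_{k\ne j}\Pr(\hat{\mathbf u}=\mathbf u_j\mid J=k)\le Ce^{-c\|\mathbf u_j\|^2}.\tag{14}$$
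For $i=m$, the set $R$ contains all codewords. So (14) proves the second part of (13), after decreasing $c$.

*3) Error covariance.* Put $\mathbf e=\mathbf u_J\mathbb 1\{J\in R\}-\hat{\mathbf u}$. By (14), (P2) and the orthogonality of the groups,
$$\mathbb E[\mathbf e\mathbf e^H]\preceq\frac{2C}q\sum_{j\in R}e^{-c\|\mathbf u_j\|^2}\mathbf u_j\mathbf u_j^H\preceq\frac{o(1)}q\,\mathbf I .$$
The full estimation error is $\mathbf u_J\mathbb 1\{J\notin R\}+\mathbf e$. In the original coordinates, the first term has second moment $\alpha(\boldsymbol\Sigma_{i+1}-\mathbf I)$. The second has second moment at most $o(\alpha)\boldsymbol\Sigma_i$, and $\boldsymbol\Sigma_i\preceq\nu\boldsymbol\Sigma_{i+1}$.

The posterior mean has the least error covariance among all estimators. Using $(\mathbf v+\mathbf w)(\mathbf v+\mathbf w)^H\preceq(1+\eta/2)\mathbf v\mathbf v^H+(1+2/\eta)\mathbf w\mathbf w^H$, we conclude that
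$$F((1+\eta)\boldsymbol\Sigma_i)\preceq\mathbf I+\Big(1+\frac\eta2\Big)(\boldsymbol\Sigma_{i+1}-\mathbf I)+o(1)\boldsymbol\Sigma_{i+1}\preceq(1+\eta)\boldsymbol\Sigma_{i+1}$$
for large $q$, uniformly in $i$ and $T$. This proves (13). ∎

## References

[1] J.-C. Jiang and H.-M. Wang, "Two-phase unsourced random access in massive MIMO: Performance analysis and approximate message passing decoder," arXiv:2306.15193, 2023.

[2] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[3] A. Fengler, P. Jung, and G. Caire, "Pilot-based unsourced random access with a massive MIMO receiver in the quasi-static fading regime," arXiv:2012.03277, 2020.

[4] A. Fengler, A. Lancho, and Y. Polyanskiy, "Coded orthogonal modulation for the multi-antenna multiple-access channel," arXiv:2307.01095, 2023.

[5] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

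[6] J. Barbier and F. Krzakala, "Approximate message-passing decoder and capacity achieving sparse superposition codes," *IEEE Trans. Inf. Theory*, 2017.

[7] C. Rush, A. Greig, and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, 2017.

[8] L. Liu, C. Liang, J. Ma, and L. Ping, "Capacity optimality of AMP in coded systems," *IEEE Trans. Inf. Theory*, 2021.

[9] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[10] A. Montanari and Y. Wu, "Statistically optimal first-order algorithms: A proof via orthogonalization," *Information and Inference*, 2024.

[11] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[12] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

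[13] G. Reeves, J. Xu, and I. Zadik, "All-or-nothing phenomena: From single-letter to high dimensions," in *Proc. IEEE CAMSAP*, 2019.

[14] J. Niles-Weed and I. Zadik, "The all-or-nothing phenomenon in sparse tensor PCA," in *Proc. NeurIPS*, 2020.

[15] T. Guess, "Optimal sequences for CDMA with decision-feedback receivers," *IEEE Trans. Inf. Theory*, 2003.

[16] B. Çakmak, E. Gkiouzepi, M. Opper, and G. Caire, "Joint message detection and channel estimation for unsourced random access in cell-free user-centric wireless networks," arXiv:2304.12290.
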